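# Spare Bits or Depth: The Price of a Pair Layer in an Additive Network

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive layer replaces a vector of bits by thresholded weighted sums of them. We ask what such a layer can compute when it has almost no activation bits to waste. Suppose its $n$ input bits have entropy within $\delta n$ of the maximum, and its at most $2n$ output bits have total correlation at most $\delta n$. We prove that, up to $\delta^{c}n$ wrong outputs on average, its weight matrix can be replaced by one of rank at most $\delta^{c}n$ plus one with at most $1/\delta$ nonzeros per row. The weights are arbitrary reals, $\delta$ is below an absolute constant, and $c>0$ is absolute.

A layer that multiplies its inputs in pairs escapes this constraint. With ternary weights and two products per unit, it permutes the cube through a dense matrix and stores exactly $n$ bits. For almost every such matrix, a strictly layered additive network that computes the permutation, with $b$-bit activations and at most $n+s\le 2n$ stored bits per layer, has depth $\Omega(2^{-b}(n/(s+1))^{c})$. Depth $O(n/s)$ suffices for $s\ge1$. So at $n^{0.99}$ spare bits and any fixed activation width, one pair layer is worth polynomially many additive layers. The bound concerns maps that preserve their input. It is not a bound for classifiers.

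## 1 Introduction

A binarized network passes one bit per unit to the next layer (Hubara et al., 2016). Its loss of accuracy is commonly blamed on the information those bits discard, and many repairs aim to keep more of it (Liu et al., 2018; Qin et al., 2020). Anonymous (2027), the starting point of this paper, compares two repairs: wider activations, and a few products of weighted counts inside each unit. Their experiments favor products where activation memory is the scarce resource.

Their theory separates the repairs one unit at a time. A pair unit computes an exclusive-or, and an additive unit does not. But two additive layers do, and polynomially many additive units simulate any pair unit (Bruck, 1990). A separation between networks must therefore be about cost. The cost that motivates the pair term is the number of bits a layer stores.

**The question.** Give an additive network nearly the same activation memory as a pair network. Let it have any real weights and multi-bit activations. Can a few extra layers replace the products?

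**Why counting does not answer it.** A ternary pair layer on $n$ bits is described by $O(n^2)$ bits. One additive layer with real weights can already compute $2^{\Theta(n^3)}$ maps (Baldi & Vershynin, 2019). A lower bound has to show that almost none of this capacity is usable when information must be kept.

**Contributions.** We show this, in three parts.

**Structure.** An additive one-bit layer with nearly uniform inputs and nearly independent outputs is close to a low-rank-plus-sparse layer (Theorem 3.1). The bounds are polynomial and assume nothing about the weights.

**Price.** For almost every matrix in a natural family, one reversible ternary pair layer needs $\Omega(2^{-b}(n/(s+1))^{c})$ additive layers of $b$-bit units at $s\le n$ spare bits. This holds even if a small constant fraction of inputs may be mapped wrongly (Theorem 4.3).

**Boundary.** Depth $O(n/s)$ suffices (Proposition 4.4). At fixed activation width the required depth therefore lies between two powers of $n/s$, and it is bounded exactly when a constant fraction of the memory is spare.

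## 2 Background

**Notation.** Logarithms are natural, and $\operatorname{sgn}t$ is $1$ for $t>0$ and $-1$ otherwise. For a random $x\in\{\pm1\}^n$, the *deficiency* is $\operatorname{def}(x)=n\ln2-H(x)$. The *total correlation* of $y$ is $\operatorname{TC}(y)=\sum_jH(y_j)-H(y)$, its relative entropy to the product of its marginals. We write $d_H$ for Hamming distance, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute entry is $\|\cdot\|_\infty$. Rows of a matrix $B$ are written $b_j$.

### 2.1 Additive networks, and how we count their memory

An *additive unit* of width $b$ forms a real linear combination of the bits stored by the previous layer. It applies a nondecreasing step function with values in $\{0,\dots,2^b-1\}$ and stores the result in $b$ bits. This covers the usual quantized unit, with BatchNorm and any per-channel quantizer. Different units may have different widths.

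A network is *strictly layered*: each layer reads only the one before it, so a bit carried forward counts as stored. A network on $n$ input bits has *slack* $s$ if every layer stores at most $n+s$ bits.

### 2.2 Lossless layers: prior results and borrowed ideas

For independent Gaussian weights, recovering a uniform bit vector from the signs of linear measurements takes about $1.25n$ measurements (Györgyi, 1990; Barbier et al., 2019). That is a statement about one random ensemble, and a trained layer need not resemble it. Melkman et al. (2020) bound the size of threshold autoencoders for a given list of vectors. Puthawala et al. (2022) show that an injective ReLU layer on $\mathbb R^n$ needs expansion two. We know of no published structure theorem or depth bound for nearly lossless threshold layers with arbitrary real weights.

Our pair layer is a Feistel, or coupling, layer, familiar from reversible networks (Dinh et al., 2015; Gomez et al., 2017). The form of Theorem 3.1 is that of non-rigidity (Valiant, 1977). Its mechanism resembles the identifiability of independent components: mixtures of non-Gaussian sources betray themselves through a fourth cumulant (Comon, 1994).

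The proof borrows several tools. It uses the block method of Halász (1977; see also Ferber et al., 2022) and the Brascamp–Lieb route to small-ball bounds (Rudelson & Vershynin, 2015). It also uses leverage-score exchangeability (Cohen et al., 2015) and the second-order Poincaré inequality of Chatterjee (2009).

## 3 The additive layer without slack

### 3.1 The structure theorem

In a network that keeps its input and has little slack, every stored vector is nearly uniform. Each layer then meets both hypotheses below.

**Theorem 3.1 (structure).** *There are absolute constants $C\ge2$ and $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $\delta=\varepsilon^C$. Let $x\in\{\pm1\}^n$ be random, and let $y=\operatorname{sgn}(Wx-\theta)\in\{\pm1\}^m$ with $m\le2n$ and $W,\theta$ real. Suppose*
$$\operatorname{def}(x)\le\delta n\qquad\text{and}\qquad\operatorname{TC}(y)\le\delta n .$$
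*Then there are a matrix $L$ of rank at most $\varepsilon n$, a matrix $S$ with at most $1/\delta$ nonzeros per row, and thresholds $\theta'$, with*
$$\mathbb E\,d_H\big(y,\ \operatorname{sgn}((L+S)x-\theta')\big)\le\varepsilon n .$$

The theorem is special to discrete inputs. For Gaussian $x$ and any orthogonal $W$, the signs of $Wx$ are exactly independent.

It also has to allow non-uniform $x$, because a later layer reads whatever an earlier one produced. Such inputs can hide large weights. On balanced strings, whose deficiency is $O(\ln n)$, the dense matrix $\mathbf 1\mathbf 1^\top-2I$ merely negates its input.

### 3.2 Two ingredients

The first ingredient says that weights can hide in only two ways. If a unit is often near its threshold, its row is bounded apart from a sparse piece and a shared low-dimensional piece.

**Lemma 3.2 (small margins).** *For small $\varepsilon$ there is $M=\varepsilon^{-O(1)}$ with the following property. Let $\operatorname{def}(x)\le\kappa$ with $\kappa\ge1$, and let $\Pr(|w_j\cdot x-\theta_j|\le1)\ge\varepsilon$ for every $j\le m$. Then there is a subspace $\mathcal V$ of dimension at most $M\kappa$ such that all but $2\varepsilon m$ rows split as $w_j=\ell_j+h_j+r_j$. Here $\ell_j\in\mathcal V$, $h_j$ has at most $M$ nonzeros, and $\|r_j\|\le M$.*

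The second says that smooth, nearly independent outputs cannot correlate with the input through a matrix of small entries.

**Lemma 3.3 (no spread-out correlation).** *Let $\Gamma\ge2$, let $u$ be uniform on $\{\pm1\}^n$, and let $Y_j=F_j(u_{T_j},r_j\cdot u)\in[-1,1]$ for $j\le m\le2n$. Assume:*

- *$|T_j|\le\Gamma$, and each coordinate lies in at most $\Gamma$ of the sets $T_j$;*
- *the matrix with rows $r_j$ has norm at most $\Gamma$;*
- *each $F_j$ takes values in $[-1,1]$ and is $C^2$ in its last argument, with both derivatives bounded by $\Gamma$;*
- *$\mathbb E\|Y-y^\circ\|^2\le\eta n$ for some $y^\circ\in[-1,1]^m$ with independent coordinates.*

*Then every $B$ with $\|B\|\le1$ and $\|B\|_\infty\le\tau\le1$ satisfies*
$$|\mathbb E\,Y^\top Bu|\le\big(O(\eta^{1/8})+\Gamma^{O(1)}\tau^{1/96}\big)\,n .$$

The reason is that $(B^\top Y)_i$ is a sum of small, nearly independent terms, and so is nearly Gaussian. A correlation with the bit $u_i$ would put a two-valued summand inside it, and the other summands cannot cancel its fourth cumulant.

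**Joining the two.** Lemma 3.3 needs uniform inputs and a bounded operator norm, and Lemma 3.2 supplies neither. Conditioning on the large singular directions costs entropy, which the remaining large directions amplify. The proof breaks this circle by showing that output independence forces a wide gap in the spectrum. Appendix B gives the details.

## 4 The price of a pair layer

### 4.1 A dense layer that loses nothing

**Definition 4.1 (reversible pair layer).** *Let $4\mid n$. Let $A\in\{\pm1\}^{n/2\times n/2}$ be balanced, meaning that each row sums to zero. For $p,q\in\{0,1\}^{n/2}$ put*
$$F_A(p,q)=(p\oplus\mathbf 1[Aq>0],\ q).$$

The map is its own inverse. Its $j$-th output is the indicator that
$$-\tfrac12+(p_j+a_j\cdot q)+(-p_j)(a_j\cdot q)+(-p_j)(a_j\cdot q)$$
is positive. This is a rank-2 unit with ternary factors in the sense of Anonymous (2027, Definition 3.1). So $F_A$ is one pair layer with one-bit activations and slack zero.

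### 4.2 At equal memory: can depth replace the products?

Theorem 3.1 matters because the layers it produces are few.

**Lemma 4.2 (few tables).** *Let $n\le n'\le2n$, $m\le2n$ and $n^{-1/4}\le\varepsilon\le1/2$. Fix $n$ points of $\{\pm1\}^{n'}$. Consider the $m$-output layers $\operatorname{sgn}((L+S)x-\theta)$ with $\operatorname{rank}L\le\varepsilon n'$ and at most $\sqrt n$ nonzeros per row of $S$. They produce at most $\exp(O(\varepsilon\ln(1/\varepsilon))n^2)$ tables of outputs on these points.*

So, on $n$ typical inputs, a nearly lossless additive layer conveys a vanishing number of bits per weight, whatever the precision of those weights. The pair layer conveys a constant number.

**Theorem 4.3 (price of a pair layer).** *There is an absolute $c>0$ such that, for large $n$ divisible by 4, all but an $e^{-cn}$ fraction of balanced matrices $A$ have the following property. Let $0\le s\le n$ and $b\ge1$. Every strictly layered additive network with real weights, unit widths at most $b$ and slack $s$, which agrees with $F_A$ on at least a $1-c$ fraction of inputs, has depth at least*
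$$c\,2^{-b}\Big(\frac n{s+1}\Big)^{c}.$$

At $s=n^{0.99}$ the depth is $n^{\Omega(1)}$. It stays so when $b$ grows up to a small multiple of $\log n$.

### 4.3 More slack: where does the gap close?

**Proposition 4.4 (spare bits buy depth back).** *For $s\ge1$, every $F_A$ is computed by an additive network with ternary weights, one-bit activations, slack $s$ and depth $3\lceil n/(2s)\rceil$.*

**Scope.** Three additive layers suffice at slack $n/2$, so Theorem 4.3 is a statement about tight memory. The exponent $c$ is small and not optimized, and the hard matrices are random. The target has $n$ outputs. A classifier may discard information early and reuse the freed bits, so the theorem does not explain any measured accuracy gap.

## 5 Conclusion

An additive layer with nearly uniform inputs must be close to low-rank plus sparse, or else waste a share of its output bits. A pair layer can be dense and waste none. For almost all of our reversible pair layers, at fixed activation width, this difference costs an additive network a depth polynomial in the ratio of memory to spare memory. Real weights do not reduce it to a constant. The best exponent, which lies between $c$ and $1$, remains open, as does an explicit hard matrix.

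## A Tools

Throughout, $G$ is a standard Gaussian vector. We use the Gaussian Poincaré inequality $\operatorname{Var}F(G)\le\mathbb E\|\nabla F(G)\|^2$ and four cited results.

**Coupling (Marton, 1986).** A vector with $N$ coordinates and relative entropy $\kappa$ to a product law can be coupled to that law at expected Hamming distance at most $\sqrt{N\kappa/2}$. When we apply this given side information, the product-law partner is independent of that information.

**Brascamp–Lieb (Ball, 1989, in Gaussian form).** For an orthogonal projection $\Pi$ and measurable $f_i:\mathbb R\to[0,1]$,
$$\mathbb E\prod_if_i((\Pi G)_i)\le\prod_{i:\Pi_{ii}>0}\Big(\mathbb E f_i(\sqrt{\Pi_{ii}}\,G_1)^{1/\Pi_{ii}}\Big)^{\Pi_{ii}} .$$

**Normal approximation (Chatterjee, 2009, Theorem 2.2).** Let $v_k=\phi(G_k)$, with $\phi\in C^2$, $|\phi'|\le c_1$ and $|\phi''|\le c_2$. Let $w\in C^2(\mathbb R^n)$, and suppose $w(v)$ has a finite fourth moment. The total variation distance from $w(v)$ to the normal law with its mean and variance is at most
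$$2\sqrt5\,(c_1c_2\kappa_0+c_1^3\kappa_1\kappa_2)/\operatorname{Var}w(v),$$
where $\kappa_0^2=\mathbb E\sum_k(\partial_kw)^4$, $\kappa_1^4=\mathbb E\|\nabla w\|^4$ and $\kappa_2^4=\mathbb E\|\nabla^2w\|^4$.

**Sign patterns (Warren, 1968; Alon, 1995).** $Q$ real polynomials of degree at most $d$ in $p\le Q$ variables have at most $(8edQ/p)^p$ sign patterns, zeros included.

We also need two short lemmas.

**Lemma A.1 (blocks).** *Let $A$ have $k$ rows and $t$ disjoint sets of columns. Suppose each set forms a submatrix with at least $d$ singular values of size at least $1$. For uniform $u$ and any $\theta$,*
$$\Pr(\|Au-\theta\|_\infty\le1)\le e^{k/2}\,O(t^{-1/2})^d .$$

*Proof.* Let $a^i$ denote the columns. We have $\mathbf 1[\|v\|_\infty\le1]\le e^{k/2}\,\mathbb E\cos(G\cdot v)$. So the probability is at most $e^{k/2}\,\mathbb E\prod_i|\cos(G\cdot a^i)|$. By Hölder's inequality, this expectation is at most $\mathbb E\prod_{i\in B}|\cos(G\cdot a^i)|^t$ for one of the $t$ sets $B$.

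The covariance of $(G\cdot a^i)_{i\in B}$ dominates a projection $\Pi$ of rank at least $d$. This vector is therefore distributed as $\Pi G'$, with $G'$ standard Gaussian, plus an independent shift. Condition on the shift.

For $0<p\le1$ and any $a$, we have $|\cos(\sqrt p\,G_1+a)|^{t/p}\le e^{-t\rho^2/2}$. Here $\rho$ is the distance from $G_1$ to a progression of step $\pi/\sqrt p\ge\pi$. The expectation of this bound is $O(t^{-1/2})$. Apply Brascamp–Lieb with $\sum_i\Pi_{ii}\ge d$. ∎

**Lemma A.2 (noise).** *Obtain $x'$ from $x$ by resampling each coordinate uniformly, independently with probability $t$. Put $\nu_i=\mathbb E[x'_i\mid x'_{-i}]$. Then $\mathbb E\|\nu\|^2\le2\operatorname{def}(x)/t$.*

*Proof.* Let $I$ contain each coordinate independently with probability $p$, and put $\phi(p)=\mathbb E_I\operatorname{def}(x_I)$. Then
$$\phi'(p)=\sum_i\mathbb E_I\big[\ln2-H(x_i\mid x_{I\setminus i})\big],$$
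which is nondecreasing in $p$. Hence $\phi'(1-t)\le\operatorname{def}(x)/t$.

Take $I$ to be the set of coordinates not resampled. Then $x'_{-i}$ is a randomized function of $(I\setminus i,x_{I\setminus i})$, and noise on $x_i$ only raises its conditional entropy. So $\sum_i[\ln2-H(x'_i\mid x'_{-i})]\le\phi'(1-t)$. Pinsker's inequality finishes the proof. ∎

## B Proofs

Fix an odd nondecreasing $C^2$ function $f_1$ that equals $\operatorname{sgn}$ outside $(-1,1)$ and has $f_1'\ge1/2$ on $[-1/2,1/2]$. Put $f_\sigma(t)=f_1(t/\sigma)$.

### Lemma 3.2. *Few rows are free, and the others decompose.*

Put $t=\lceil\varepsilon^{-24}\rceil$ and $k=\lceil24\kappa/\varepsilon^3\rceil$. If $m\le k$ or $n\le6t$, let $\mathcal V$ be the span of all rows. Otherwise order the columns at random and cut off $t$ consecutive blocks of length $N=\lfloor n/t\rfloor$.

Fix a set $T$ of $k$ rows. A block is *good* for $j\in T$ if, restricted to that block, $w_j$ has distance greater than $2$ from the span of the other rows of $T$. Call $j$ *free* if the first block is good for it with probability at least $1/2$.

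*At most $\varepsilon k$ rows of $T$ are free.* A free row has at least $t/4$ good blocks with probability at least $1/3$. Fix an ordering for which this holds on a set $F$ containing at least a third of the free rows.

Let $I\subseteq F$ have size $k'=\lceil\varepsilon|F|/2\rceil$. At least $t/7$ blocks are good for at least $k'/8$ rows of $I$. For a matrix with independent rows, the inverse squared singular values and the inverse squared distances of each row from the others have the same sum. So on each such block the rows of $I$ have at least $k'/11$ singular values of size at least $1$.

Call a row *small* if $|w_j\cdot x-\theta_j|\le1$. By Lemma A.1 and a union bound, under the uniform law at least $k'$ rows of $F$ are small with probability at most
$$(2e/\varepsilon)^{k'}\,O(t^{-1/22})^{k'}\le e^{-k'} .$$
Under the law of $x$ this event has probability at least $\varepsilon/2$. Data processing gives $\varepsilon k'/2\le\kappa+\ln2\le2\kappa$. Hence at most $24\kappa/\varepsilon^2\le\varepsilon k$ rows are free.

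Average over $T$ and a random member of it. This gives a set $T_0$ of $k-1$ rows such that at most $\varepsilon m$ other rows $j$ are free in $T_0\cup\{j\}$. Let $A$ be the matrix of rows in $T_0$, with columns $a^i$.

*A row $w$ that is not free decomposes.* Let $e_h$ be the distance from $w$ to the row span of $A$ on the first $h$ columns. It is nondecreasing in $h$. Choose $h$ uniformly among the integers in $[N/2,N)$. Then $\Pr(e_h\le2)\ge1/2$, and by telescoping
$$\mathbb E\big[\min(e_{h+1}^2,5)-\min(e_h^2,5)\big]\le15/N .\tag{1}$$

Call column $i$ *tame* if $a^i$ is a combination of the first $h$ columns with coefficient vector of norm at most $1$. An untame column has leverage score above $1/2$ when added to those $h$ columns. Leverage scores sum to at most $k$. By exchangeability, the expected number of untame columns is at most $2kn/(h+1)\le8kt$.

Let $v\in\mathbb R^n$ be $w$ minus the combination of rows of $A$ that fits it best on the first $h$ columns. Changing the combination by $\Delta$ adds some amount $a^2$ to the squared error on those columns. On a tame column $i$ it changes the fit by $|\Delta\cdot a^i|\le a$. So if the next column $i$ is tame, then $e_{h+1}^2\ge e_h^2+v_i^2/2$.

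Let $\Sigma$ be the sum of $\min(v_i^2/2,1)$ over the tame columns after the first $h$. By (1),
$$\mathbb E\big[\mathbf 1[e_h\le2]\,\Sigma\big]\le15n/N\le30t .$$
So with probability at least $1/4$, three things hold together: $e_h\le2$, $\Sigma\le240t$, and at most $64kt$ columns are untame. In that case $w$ is the sum of:

- a vector in the span of the rows of $A$ and the untame coordinate vectors;
- a vector with at most $240t$ nonzeros;
- a vector of squared norm at most $4+480t$.

The span does not depend on $w$. Repeat independently $\lceil4\ln(1/\varepsilon)\rceil$ times, and add the spans from the trials with at most $64kt$ untame columns. Each non-free row is missed with probability at most $\varepsilon$, so some outcome misses at most $\varepsilon m$ of them. ∎

### Lemma 3.3. *A product formula for the characteristic function.*

In this proof $\lesssim$ hides powers of $\Gamma$. Since $|Y^\top Bu|\le2n$, we may assume that $\eta\le1$ and that $\tau$ is below a large negative power of $\Gamma$.

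Extend $F_j$ multilinearly in the coordinates of $T_j$. The maps $A_jv=(v_{T_j},r_j\cdot v)$ satisfy $\sum_j\|A_jv\|^2\lesssim\|v\|^2$. Hence on $[-1,1]^n$ the Jacobian of $Y$ has norm $\lesssim1$. Each $z_i=(B^\top Y)_i$ satisfies
$$\|\nabla z_i\|\lesssim1,\qquad\|\nabla^2z_i\|\lesssim\tau .$$

Put $\sigma=\tau^{1/12}$. Write $u=\operatorname{sgn}G$ and set $v_k=f_\sigma(G_k)$. Then $\mathbb E\|v-u\|^2\le\sigma n$. Replacing $u$ by $v$ changes $\mathbb E\,Y^\top Bu$ by $\lesssim\sqrt\sigma\,n$. From now on $z_i$ is evaluated at $v$. With $z_i^\circ=(B^\top y^\circ)_i$ and $\eta_i=\mathbb E(z_i-z_i^\circ)^2$, we have
$$\sum_i\eta_i\le(2\eta+\Gamma^{O(1)}\sigma)\,n .\tag{2}$$

*Splitting $z=z_i$.* Put $\mu_k=\mathbb E\,\partial_kz$, so that $\sum_k\mu_k^2\lesssim1$. As a function of $G$, $\partial_kz$ is $\vartheta$-Lipschitz with $\vartheta\lesssim\tau/\sigma$. Apply Poincaré's inequality to $\partial_kz-\mu_k$ and to its square:
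$$\operatorname{Var}\partial_kz\le\vartheta^2,\qquad\mathbb E(\partial_kz-\mu_k)^4\le5\vartheta^2\operatorname{Var}\partial_kz .$$

Let $K=\{k:|\mu_k|>\sqrt\tau\}\cup\{i\}$, so $|K|\lesssim1/\tau$. Put $w=z-\sum_{k\in K}\mu_kv_k$. Then $\sum_k\mathbb E(\partial_kw)^4\lesssim\tau$. Chatterjee's bound for $w$ is therefore $\lesssim\tau^{1/4}/\operatorname{Var}w$. Treating $\operatorname{Var}w<\tau^{1/8}$ directly, we get, for $|\xi|\le1$,
$$|\mathbb Ee^{\mathrm i\xi w}|=e^{-\xi^2\operatorname{Var}w/2}+O(\rho),\qquad\rho=\Gamma^{O(1)}\sigma .$$

Let $\bar w$ be the average of $w$ over $(G_k)_{k\in K}$. Poincaré's inequality in those coordinates gives $\mathbb E(w-\bar w)^2\lesssim\sigma^{-2}|K|\vartheta^2\lesssim\tau^{2/3}$. Also $|\mathbb Ee^{\mathrm i\xi\mu_kv_k}-\cos\xi\mu_k|\le\sigma\mu_k^2$. Since $\bar w$ is independent of $(v_k)_{k\in K}$,
$$|\mathbb Ee^{\mathrm i\xi z}|=\Phi(\xi)+O(\rho),\qquad\Phi(\xi)=e^{-\xi^2\operatorname{Var}w/2}\prod_{k\in K}|\cos\xi\mu_k| .$$
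For the same reason, $\mathbb E\,zv_k=\mu_k+O(\rho)$ for $k\in K$.

*Comparing with $z_i^\circ$.* Suppose $\eta_i$ is below a small absolute constant, and put $e_i=\sqrt{\eta_i}+\rho$. The variable $z_i^\circ$ has variance at most $1$ and independent summands bounded by $\tau$. So $\operatorname{Var}z\le4$, which gives $|\mu_k|\le3$ on $K$. Moreover
$$\Phi(\xi)=e^{-\xi^2\operatorname{Var}z_i^\circ/2}+O(e_i).$$
It follows that $\Phi(1/4)\ge1/2$ and $\Phi(1/2)=\Phi(1/4)^4+O(e_i)$. On the other hand, $\cos2a=\cos^4a-\sin^4a$ gives
$$\Phi(1/2)=\Phi(1/4)^4\prod_{k\in K}\big(1-\tan^4(\mu_k/4)\big),$$
with every factor in $[0,1]$. Hence $\mu_i^4=O(e_i)$, and $|\mathbb E\,z_iv_i|=O(e_i^{1/4})$.

For the other $i$ we have $|\mathbb E\,z_iv_i|\le1+\sqrt{\eta_i}=O(\sqrt{\eta_i})$. Sum over $i$ using (2) and concavity. ∎

### Theorem 3.1. *A convex projection, a spectral gap, then Lemma 3.3.*

It suffices to prove the conclusion with $O(\varepsilon)$ in place of $\varepsilon$. If $n\le1/\delta$, take $S=W$. So assume $\delta n\ge1$.

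Raise the thresholds slightly, without changing $y$, so that $g_j=w_j\cdot x-\theta_j$ never vanishes. Scale each row and its threshold so that
$$\Pr(|g_j|<1)\le\varepsilon\le\Pr(|g_j|\le1).$$
Apply Lemma 3.2 with $\kappa=\delta n$, taking $M\ge1/\varepsilon$ to be a fixed power of $1/\varepsilon$. Discard the exceptional rows. This costs $O(\varepsilon n)$ errors and does not increase $\operatorname{TC}(y)$.

Put
$$\gamma=M^{-C_1},\qquad\tau=\gamma^{C_2},\qquad\delta=\tau^{C_3},$$
with the constants chosen large in that order. Now $\lesssim$ hides a power of $M$ whose exponent is independent of $C_1,C_2,C_3$. A quantity is *negligible* if it is at most $\gamma^{-O(1)}\tau^{\Omega(1)}n$, and hence at most $\gamma^2n$. Write $f=f_\gamma$.

**Step 1: the approximating layer.** Let $R$ have rows $r_j$. Move its right singular directions with singular value above $\delta^{-1/2}$ into $\mathcal V$. Row norms do not grow, and now
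$$\|R\|\le\delta^{-1/2},\qquad\dim\mathcal V\le3M^2\delta n .$$

Let $T_j$ be the support of $h_j$, and put $N_{ji}=r_{ji}^2+\mathbf 1[i\in T_j]$. Call a column *popular* if its sum in $N$ exceeds $1/\gamma$. There are $\lesssim\gamma n$ popular columns. Move the entries of $h_j$ and $r_j$ on them into a separate vector $p_j$, and update $T_j$ and $N$. Then
$$g_j=a_j+h_j\cdot x+r_j\cdot x,\qquad a_j=(\ell_j+p_j)\cdot x-\theta_j .$$
The row sums of $N$ are $\lesssim1$, and its column sums are at most $1/\gamma$.

Let $B$ be the Frobenius-nearest point to $R$ in the convex set
$$\{B:\ \|B\|\le M/\sqrt\varepsilon,\ \|B\|_\infty\le\tau\}.$$
Zeroing a row or column preserves this set. So $B$ vanishes on popular columns, and the optimality inequality gives
$$\langle r_j-b_j,b_j\rangle\ge0,\qquad\text{hence}\qquad\|b_j\|\le M .\tag{3}$$

Both constraints hold strictly at $0$, so $R-B$ is a sum of two matrices, one normal to each constraint at $B$. The first is supported on the singular spaces where $B$ attains the norm bound. Its rank is at most $\varepsilon\|B\|_F^2/M^2\le2\varepsilon n$. The second is supported where $|B_{ji}|=\tau$, so it has at most $M^2/\tau^2$ nonzeros per row.

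Therefore $W-B$ is a matrix of rank $O(\varepsilon n)$ plus one with at most $1/\delta$ nonzeros per row. It remains to show that subtracting $b_j\cdot x$ changes $O(\varepsilon n)$ signs on average.

**Step 2: freezing the low-rank part.** Let $Z$ record the popular coordinates of $x$ and the truth values of all inequalities $a_j+v\ge k\delta$. Here $v$ ranges over the at most $2^M$ values of $h_j\cdot x$, and $k$ over the integers with $|k|\le3\delta^{-2}$.

Given the popular coordinates, these are $O(2^M\delta^{-2}n)$ halfspaces in $\mathcal V$. The usual cell count bounds the logarithm of the number of outcomes by $O(M^2\delta n(M+\ln(1/\delta)))\le\delta^{0.9}n$. By the chain rule, the unpopular coordinates have expected deficiency at most $2\delta^{0.9}n$ given $Z$. Also $H(Z)\lesssim\gamma n$.

Form $x'$ by resampling every popular coordinate, and each other coordinate independently with probability $t=\delta^{2/3}$. Let $\hat a_j$ be the value of $a_j$ at a fixed point with the given $Z$, and put
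$$P_j=\hat a_j+h_j\cdot x'+r_j\cdot x' .$$
Write $[\cdot]$ for clipping to $[-10,10]$. We claim
$$\mathbb E\sum_j\Big(\big|[P_j]-[g_j]\big|+\big|[P_j-b_j\cdot x']-[g_j-b_j\cdot x]\big|\Big)\le\delta^{1/7}n .\tag{4}$$
Indeed, at most $2\delta n$ rows have $|r_j\cdot x|$ or $|b_j\cdot x|$ above $1/\delta$. On the others, replacing $a_j$ by $\hat a_j$ changes each clipped value by at most $\delta$. The noise changes $h_j\cdot x$ with probability at most $Mt$. Finally
$$\mathbb E\|R(x'-x)\|^2\le t^2n/\delta+2t\|R\|_F^2\lesssim\delta^{1/3}n,$$
and the same bound holds for $B$.

Given $Z$, couple $x'$ to a uniform $u$. Couple $y$ to a vector $y^\circ$ whose law is the product of the unconditional marginals of $y$. The expected relative entropy of $y$ to that law, given $Z$, is at most $\operatorname{TC}(y)+H(Z)$. So
$$\mathbb E\,d_H(x',u)\le\delta^{0.45}n,\qquad\mathbb E\|y-y^\circ\|^2\lesssim\sqrt\gamma\,n .$$
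In particular, if a matrix $V$ depends only on $Z$ and has norm $\gamma^{-O(1)}$, then
$$\mathbb E\|Vx'\|^2\le2\,\mathbb E\|V\|_F^2+\text{negligible}.\tag{5}$$

**Step 3: integration by parts.** Let $V$ be as in (5), and let $F=f_\sigma$ with $\gamma\le\sigma\le2$. Then
$$\Big|\mathbb E\sum_j(v_j\cdot x')F(P_j)-\mathbb E\sum_j\langle v_j,r_j\rangle F'(P_j)\Big|\lesssim\gamma^{-2}\,\mathbb E\sum_{j,i}|V_{ji}|N_{ji}+\text{negligible}.\tag{6}$$

To see this, let $D_i$ be half the difference between the values at $x'_i=1$ and $x'_i=-1$. Put $\nu_i=\mathbb E[x'_i\mid x'_{-i},Z]$. Lemma A.2 gives $\mathbb E\|\nu\|^2\le\delta^{1/5}n$. For $F_j=F(P_j)$, conditionally on $Z$,
$$\mathbb E\,x'_iF_j=\mathbb E\,D_iF_j+\mathbb E\,\nu_i(F_j-x'_iD_iF_j).$$
Taylor's theorem, with the trivial bound when $i\in T_j$, gives
$$|D_iF_j-r_{ji}F'(P_j)|\lesssim\gamma^{-2}N_{ji},\qquad|D_iF_j|\lesssim\gamma^{-1}\sqrt{N_{ji}} .$$
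Multiply the identity by $V_{ji}$ and sum. The terms containing $\nu$ total $\lesssim\|V\|\gamma^{-3/2}\sqrt n\,\|\nu\|$, whose expectation is negligible. This proves (6).

The same proof applies with $P_j-b_j\cdot x'$ and $r_j-b_j$ in place of $P_j$ and $r_j$. In both versions the error is negligible when $V$ is $B$ with some rows zeroed, because $\|B\|_\infty\le\tau$.

Let $J=\{j:\|b_j\|\ge\varepsilon\}$. Subscripts such as $B_J$ mean that the other rows are zeroed. By (3), $\langle b_j,r_j\rangle\ge\varepsilon^2$ on $J$. Apply (6) with $V=B_J$ and $F=f_{2\sigma}$, and use $\|Bx'\|_1\lesssim n$. This gives
$$\sum_{j\in J}\Pr(|P_j|\le\sigma)\lesssim\sigma n\qquad(\gamma\le\sigma\le1).\tag{7}$$
With (4), it follows that $\mathbb E\sum_{j\in J}(f(P_j)-y_j)^2\lesssim\gamma n$.

Steps 4 and 5 prove
$$\mathbb E\sum_jf(P_j)\,(b_j\cdot x')\le O(\varepsilon n).\tag{8}$$
Rows outside $J$ contribute $O(\varepsilon n)$, by (5) and Cauchy–Schwarz. Put
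$$\alpha_j=\mathbb E[f'(P_j)\mid Z],\qquad I=I(Z)=\{j\in J:\alpha_j\ge\varepsilon/M^2\}.$$
By (6) and $\langle b_j,r_j\rangle\le M^2$, rows in $J\setminus I$ also contribute $O(\varepsilon n)$. Only $I$ remains.

**Step 4: a gap in the spectrum.** Let $A=\operatorname{diag}(\alpha)R_I$, so that $\|A\|_F^2\lesssim\gamma^{-2}n$. Let $\Pi_{\rm low}$, $\Pi_{\rm mid}$ and $\Pi_{\rm top}$ project onto its right singular spaces with singular values in $[0,\gamma^{-6}]$, $(\gamma^{-6},\gamma^{-30}]$ and $(\gamma^{-30},\infty)$. Then
$$\operatorname{rank}\Pi_{\rm mid}\lesssim\gamma^{10}n,\qquad\operatorname{rank}\Pi_{\rm top}\lesssim\gamma^{58}n .$$

Apply (6) with $V=A\Pi_{\rm mid}$ and $F=f$. Its second sum equals $\mathbb E\langle V,A\rangle=\mathbb E\|V\|_F^2$. For the error, note that $|V_{ji}|\le\|v_j\|\sqrt{(\Pi_{\rm mid})_{ii}}$, and that $\|N\|\lesssim\gamma^{-1/2}$ by Schur's test. So
$$\gamma^{-2}\sum_{j,i}|V_{ji}|N_{ji}\le\gamma^{-2}\,\|N\|\,\|V\|_F\sqrt{\operatorname{rank}\Pi_{\rm mid}}\lesssim\gamma n .$$

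The first sum in (6) is $\mathbb E\,f(P)^\top Vx'$. Split
$$f(P)=(f(P)-y^\circ)+(y^\circ-\mathbb Ey^\circ)+\mathbb Ey^\circ .$$

- On $I$, the first part has mean squared norm $\lesssim\sqrt\gamma\,n$.
- The second part is independent of $Z$ and has independent coordinates. Its projection onto the column space of $V$ therefore has mean squared norm $\lesssim\gamma^{10}n$.
- The third part contributes $\mathbb E[(\mathbb Ey^\circ)^\top V(x'-u)]$, which is negligible.

Write $X=\mathbb E\|V\|_F^2/n$. Cauchy–Schwarz and (5) give $X\lesssim\gamma^{1/4}\sqrt{X+\gamma}+\gamma$, so $X\lesssim\sqrt\gamma$. Divide the rows in $I$ by $\alpha_j\ge\varepsilon/M^2$ and use (5) again:
$$\mathbb E\|R_I\Pi_{\rm mid}\,x'\|^2\lesssim\sqrt\gamma\,n,\qquad\|R_I\Pi_{\rm low}\|\lesssim\gamma^{-6}.\tag{9}$$

**Step 5: passing to uniform inputs.** The vector $R_I\Pi_{\rm top}x'$ lies in a ball of radius $\sqrt{n/\delta}$ and dimension $\lesssim\gamma^{58}n$. Let $\psi$ be the nearest point in a $\gamma\sqrt n$-net of that ball, and put $Z'=(Z,\psi)$. By the volume bound for nets, $H(\psi\mid Z)\le\gamma^{50}n$.

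Redo both couplings given $Z'$. Now $u$ and $y^\circ$ are each independent of $Z'$, and
$$\mathbb E\,d_H(x',u)\le\gamma^{25}n,\qquad\mathbb E\|y-y^\circ\|^2\lesssim\sqrt\gamma\,n .$$
For $j\in I$ put
$$\tilde P_j=\hat a_j+\psi_j+h_j\cdot u+(R_I\Pi_{\rm low}u)_j,\qquad Y_j=f(\tilde P_j).$$
Each coordinate lies in at most $1/\gamma$ sets $T_j$. Together with (9) and the accuracy of the net, this gives
$$\mathbb E\sum_{j\in I}\min(|\tilde P_j-P_j|,1)^2\lesssim\sqrt\gamma\,n .$$
We have $Y_j=f(P_j)$ whenever $|P_j|>2\gamma^{1/8}$ and $|\tilde P_j-P_j|\le\gamma^{1/8}$. So (7) shows that, on $I$, the vector $Y$ is within mean squared distance $\lesssim\gamma^{1/8}n$ of $f(P)$. The same then holds for its distance from $y^\circ$.

Apply Lemma 3.3 conditionally on $Z'$, to the rows in $I$, with $\Gamma=\gamma^{-7}$ and the matrix $\sqrt\varepsilon B_I/M$. Averaging over $Z'$ by concavity gives
$$|\mathbb E\,Y^\top B_Iu|\lesssim\gamma^{1/64}n .$$
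Replacing $(Y,u)$ by $(f(P),x')$ changes this expectation by $\lesssim\gamma^{1/16}n$. Both quantities are below $\varepsilon n$ once $C_1$ is large. This proves (8).

**Step 6: removing $B$.** The second version of (6), with (3) and $f'\ge0$, shows that $\mathbb E\sum_jf(P_j-b_j\cdot x')(b_j\cdot x')$ is nonnegative up to a negligible error. Subtracting it from (8) gives
$$\mathbb E\sum_j\big(f(P_j)-f(P_j-b_j\cdot x')\big)(b_j\cdot x')\le O(\varepsilon n).$$
Every term is nonnegative, since $f$ is monotone.

Suppose that $|g_j|\ge1$, that subtracting $b_j\cdot x$ changes the sign of $g_j$, and that both errors of row $j$ in (4) are at most $\delta^{1/14}$. Then both factors of term $j$ have modulus at least $1/2$, so the term is at least $1/4$.

The expected number of rows with $|g_j|<1$ is at most $2\varepsilon n$. By (4), the expected number with a larger error is at most $\delta^{1/14}n$. So $O(\varepsilon n)$ signs change on average. ∎

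### Lemma 4.2. *Warren's bound.*

The support of $S$ can be chosen in $\exp(O(n^{3/2}\ln n))\le\exp(O(\varepsilon n^2))$ ways. Factor $L=UV^\top$ with inner dimension $\lfloor\varepsilon n'\rfloor$. The table is then the sign pattern of at most $2n^2$ quadratic polynomials. Their variables are the $O(\varepsilon n^2)$ entries of $U$, $V$, $S$ and $\theta$. Apply the sign-pattern bound, or the trivial bound $2^{2n^2}$ if there are more than $2n^2$ variables. ∎

### Theorem 4.3. *A shallow network would compress the table of $F_A$.*

Let $X$ be a list of $n$ independent uniform inputs, and let $F_A(X)$ be the table of outputs.

*The table is incompressible.* Two independent balanced rows $a,a'$ differ in at least a quarter of their positions, except with probability $e^{-\Omega(n)}$. For uniform $q$, balance gives $2a\cdot q=U+V$ and $2a'\cdot q=U-V$. Here $U$ and $V$ are independent sums of random signs, over the positions where the rows agree and differ respectively. When the rows differ in that many positions, $\Pr(|V|>|U|)=\Omega(1)$ by the central limit theorem.

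So $a$ and $a'$ give the same outputs on all of $X$ with probability $e^{-\Omega(n)}$. By Markov's inequality, outside an $e^{-\Omega(n)}$ fraction of lists $X$, every output pattern of a random row has probability $e^{-\Omega(n)}$. The $n/2$ rows are independent. Hence there is $c_1>0$ such that, outside an $e^{-c_1n}$ fraction of lists,
$$\Pr_A\big(F_A(X)=T\big)\le e^{-c_1n^2}\quad\text{for every table }T.\tag{10}$$

*A network compresses it.* Fix $s$ and $b$. Put
$$\delta=\max\big((s+1)/n,\ n^{-1/2}\big),\qquad\varepsilon=\delta^{1/C}.$$
If $\varepsilon>\min(\varepsilon_0,1/10)$ or $2^b>n$, the claim is trivial for small $c$. Suppose a network of depth at most $D$ agrees with $F_A$ on a set $\mathcal G$ of density at least $1-c>1/2$.

Feed the network a uniform point of $\mathcal G$, and write stored bits as $\pm1$. Since $F_A$ is injective, every stored vector has entropy at least $(n-1)\ln2$ and length $n'\in[n,n+s]$. Its deficiency is therefore at most $\delta n$.

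For one layer and $1\le k<2^b$, let $y^{(k)}_j=1$ if unit $j$ outputs at least $k$, and $-1$ otherwise. This is a one-bit additive layer. By data processing, its total correlation is at most that of the units' outputs, which is at most $\delta n$. The vectors $y^{(k)}$ determine the layer's stored bits. Theorem 3.1 gives each $y^{(k)}$ an approximating layer of the kind in Lemma 4.2, with at most $2\varepsilon n$ expected errors.

By Markov's inequality, with probability at least $1/2$ over $X$, two things hold. At most $4cn$ points of $X$ lie outside $\mathcal G$. And on the remaining points, the approximating layers, each run on its true inputs, make at most $8D2^b\varepsilon n^2$ errors in total. In that event $F_A(X)$ can be recovered from $X$ and the following data:

1. the points of $X$ outside $\mathcal G$, and their outputs;
2. the depth and the unit widths;
3. for each layer and each $k$, the table of the approximating layer on the true inputs, as an index from Lemma 4.2;
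4. the positions of the errors.

Recovery goes layer by layer. Correcting the errors in one layer supplies the true inputs of the next, so errors never propagate. The number of possible data is at most
$$\exp\Big(O\big(c+D2^b\varepsilon\ln(1/\varepsilon)\big)\,n^2\Big).$$
Take $c$ small, and let $D$ be the largest integer for which $D2^b\varepsilon\ln(1/\varepsilon)$ is below a small absolute constant. Then this number is at most $e^{c_1n^2/2}$.

By (10), the fraction of matrices $A$ that admit such a network is at most $2(e^{-c_1n}+e^{-c_1n^2/2})$. Take a union bound over $s\le n$ and $b\le\log_2n$. For every other $A$, the depth must be $\Omega(2^{-b}/(\varepsilon\ln(1/\varepsilon)))$. Since $1/\delta\ge\sqrt{n/(s+1)}$, this is the stated bound after decreasing $c$. ∎

### Proposition 4.4. *Three layers per group.*

Treat the coordinates of $p$ in groups of at most $s$, copying all other bits forward. For $j$ in the current group, the first layer stores $z_j=\mathbf 1[a_j\cdot q>0]$ in a spare bit. The second replaces $(p_j,z_j)$ by $(p_j\wedge\neg z_j,\ z_j\wedge\neg p_j)$. The third stores their disjunction, which is $p_j\oplus z_j$, and frees the spare bit. Every gate is an additive unit with ternary weights. ∎
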